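# A Sharp Bound on the Regret of Exploration beyond Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of exploration is the regret incurred during the $T$ steps that follow a late decision to explore. Beyond bandits, the published guarantees are of order $\log T$ and concern special classes of finite MDPs. This paper makes two contributions. First, we give a deterministic algorithm whose regret of exploration is at most $H+\mathrm{sp}(h^*)+1+\delta$ for every $T$. Here $H$ bounds the bias span of the optimistic models, $h^*$ is the optimal bias and $\delta>0$ is an arbitrarily small parameter. The bound holds on arbitrary state and action spaces, for every totally bounded class of models with spans at most $H$. It needs no gap, mixing or uniqueness condition and does not depend on the dimension of the class. The regret remains $\tilde O(\sqrt T)$ under the usual eluder conditions. Second, we show that the constant $H+\mathrm{sp}(h^*)+1$ is the best that a deterministic learner can guarantee.

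## 1. Introduction and Motivation

A learner in an average-reward Markov decision process (MDP) is usually judged by its regret, accumulated from the first step. Small regret does not prevent long stretches of poor play late in a run. Boone & Gaujal (2023) introduced the *regret of exploration* to measure these stretches and showed that it is linear under the doubling trick. Their main theorem bounds it by $C(M)(1+\log T)$ for the algorithm UCRL2-PT, on finite non-degenerate MDPs with deterministic transitions. Boone & Gaujal (2025) later obtained $O(\log T)$ on finite non-degenerate MDPs that are either ergodic, or communicating with prior information on the support of the kernel.

Both analyses track the visit counts of individual state-action pairs and rely on a positive gap between optimal and suboptimal play. With function approximation, no state need be visited twice and there may be no gap.

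Even for finite MDPs, these bounds do not identify the cost of one exploration. Consider a learner that earns almost $1$ per step in a home state. A possibly better action lies at the end of a corridor of $H$ unrewarded steps. If that action fails, the way home takes $s$ further unrewarded steps. The learner must retry the action infinitely often, and each attempt costs almost $H+s+1$. This suggests two questions.

1. Can the regret of exploration be controlled without visit counts and without gaps?
2. Is one such round trip the worst case, however rich the model class?

We answer both positively. Section 3 turns the corridor into a lower bound. Section 4 presents an algorithm, UCRL-BT, that attains it. Its guarantee is almost sure, conditional on the past, and covers every late time window. Section 5 applies the result to linear mixtures, to nonparametric classes and to finite communicating MDPs. On deterministic MDPs with $S$ states, the bound $C(M)(1+\log T)$ becomes $2S$.

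## 2. Episodic Reinforcement Learning in General Spaces

### 2.1. Markov Decision Processes

Let $\mathcal S,\mathcal A$ be measurable spaces and $\mathcal Z:=\mathcal S\times\mathcal A$. An MDP $M$ gives, for each $z\in\mathcal Z$, the law of a reward in $[0,1]$ and of a next state. The mean reward is $r(z)$ and the kernel is $P(z)$. We write $P(z)h$ for the integral of $h$ under $P(z)$, and $\mathrm{sp}(h):=\sup h-\inf h$. A policy is a measurable map $\mathcal S\to\mathcal A$.

**Assumption 1.** There are $g^*\in[0,1]$, a bounded measurable function $h^*$ and a policy $\pi^*$ such that
$$g^*+h^*(x)\ge r(x,a)+P(x,a)h^*\qquad\text{for all }(x,a), \tag{1}$$
with equality when $a=\pi^*(x)$.

Then $g^*$ is the optimal gain. We normalize $\inf h^*=0$ and write $s^*:=\mathrm{sp}(h^*)$. Every finite weakly communicating MDP satisfies the assumption (Puterman, 1994). The diameter $D$ of a finite communicating MDP is the maximum, over pairs of states, of the least expected number of transitions from one to the other.

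### 2.2. Reinforcement Learning

At time $t\ge1$ the learner sees $X_t$, plays $A_t$ and receives $R_t$. We set $Z_t:=(X_t,A_t)$, and $\mathcal F_t$ is the history up to and including $Z_t$. The regret is
$$\mathrm{Reg}(T):=\sum_{t=1}^T\big(g^*-r(Z_t)\big).$$
An episodic learner follows one policy $\pi^k$ on each interval $[t_k,t_{k+1})$. As is customary, all suprema and selections used by the learner are assumed measurable. *Epoch* $j\ge1$ is the interval $[2^{j-1},2^j)$, and $j(t)$ is the epoch containing $t$.

### 2.3. Model-Based Optimistic Algorithms

**Plans.** A *plan* $\theta=(r_\theta,P_\theta,\pi_\theta,g_\theta,h_\theta)$ consists of a model, a policy, a number $g_\theta\in[0,1]$ and a bounded measurable function $h_\theta$ with infimum $0$, such that
$$g_\theta+h_\theta(x)\le r_\theta(z)+P_\theta(z)h_\theta\qquad\text{whenever }z=(x,\pi_\theta(x)). \tag{2}$$
Its span is $s_\theta:=\sup h_\theta$. The learner is given a set $\Theta$ of plans that contains the true plan $\theta^*:=(r,P,\pi^*,g^*,h^*)$.

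**Queries and widths.** A *query* is a pair $u=(z,\vartheta)\in\mathcal Z\times\Theta$. As in value-targeted regression (Ayoub et al., 2020), a plan $\theta$ predicts the value
$$f_\theta(u):=\frac{r_\theta(z)+P_\theta(z)h_\vartheta}{1+s_\vartheta}\in[0,1].$$
The *width* of $\mathcal C\subseteq\Theta$ at $u$ is
$$w(\mathcal C,u):=\sup_{\theta,\theta'\in\mathcal C}|f_\theta(u)-f_{\theta'}(u)|,$$
with $w(\emptyset,u)=0$. If the plan $\theta_t$ is in use at time $t$, the query is $u_t:=(Z_t,\theta_t)$ and the *observation* is $(u_t,R_t,X_{t+1})$. The list of all observations made before time $t$ is $O_t$.

**Confidence regions.** Fix $\delta\in(0,1)$. For each $j\ge1$ and each list $O$ of at most $2^j$ observations, we are given a region $\mathcal C_j(O)\subseteq\Theta$ and a plan $\mathrm{Opt}_j(O)\in\Theta$.

**Assumption 2.** There are $H\ge0$ and known numbers $\Gamma_j\ge1$, with $\Gamma_j=o(2^j)$, such that the following hold for all $j$.

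- **(C1) Validity.** Along any run in $M$, record observation $t$ or not according to an $\mathcal F_t$-measurable decision. With probability at least $1-\delta4^{-j}$, we have $\theta^*\in\mathcal C_j(O)$ for every prefix $O$ of the record with at most $2^j$ entries.
- **(C2) Shrinking.** Split any list of at most $2^j$ observations into consecutive blocks. Let $w_i$ be the width, at the $i$-th query, of the region $\mathcal C_j$ built from the blocks preceding that of $i$. If in each block the terms $w_i^2$ other than the last sum to at most $1$, then $\sum_iw_i^2\le\Gamma_j$.
- **(C3) Optimism.** If $\theta^*\in\mathcal C_j(O)$, then $\mathrm{Opt}_j(O)$ lies in $\mathcal C_j(O)$, has span at most $H$, and has gain at least $g^*-(1+H)2^{-j}$.

If all plans have span at most $H$, then (C3) holds by taking a near-maximizer of the gain over the region. Appendix C constructs regions satisfying Assumption 2 for every class considered in this paper.

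## 3. Regret of Exploration

**Earlier work on late-time performance.** Boone (2023) studies the almost sure regret of bandit algorithms on late windows. Uniform-PAC bounds (Dann et al., 2017; He et al., 2021; Wu et al., 2023) give convergence to optimal play in finite-horizon problems, but only with probability $1-\delta$. Sunehag & Hutter (2012) study asymptotic optimality of optimistic agents in compact classes with discounting. Lattimore & Hutter (2011) show that deterministic agents cannot in general be asymptotically optimal at all times. Theorem 1 below quantifies an obstruction of this kind for average rewards.

### 3.1. Definitions

The regret on a window is
$$\mathrm{SReg}(t,t+T):=\sum_{v=t}^{t+T-1}\big(g^*-r(Z_v)\big).$$

**Definition 1** (Boone & Gaujal, 2023). Let $t_{k(n)}$ be the $n$-th time at which the learner replaces a gain-optimal policy by one that is not gain-optimal. The *regret of exploration* is
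$$\mathrm{RegExp}(T):=\limsup_{n\to\infty}\mathbb E\big[\mathrm{SReg}(t_{k(n)},t_{k(n)}+T)\big].$$
The window regret is taken to be $0$ when $t_{k(n)}=\infty$.

In an infinite MDP, a good learner may never use an exactly optimal policy, and Definition 1 is then vacuous. We therefore bound a stronger quantity.

**Definition 2.** The *local regret* is the random variable
$$\mathrm{LocReg}(T):=\limsup_{t\to\infty}\mathbb E\big[\mathrm{SReg}(t,t+T)\mid\mathcal F_t\big].$$

The times $t_{k(n)}\ge n$ are stopping times, and $|\mathrm{SReg}(t,t+T)|\le T$. Conditioning at $t_{k(n)}$ and applying the reverse Fatou lemma gives
$$\mathrm{RegExp}(T)\le\mathbb E\big[\max\{0,\mathrm{LocReg}(T)\}\big]. \tag{3}$$
The same holds for any stopping times tending to infinity, including the exploration times of Boone & Gaujal (2025). That paper sums the Bellman gaps of (1) instead of $g^*-r(Z_v)$. This changes the conditional expectation on a window by at most $s^*$.

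### 3.2. The Unavoidable Regret of Exploration

**Theorem 1.** *Let $H\ge s\ge1$ be integers and let $\eta\in(0,1)$. There are two communicating MDPs $M,M'$ with $H+s+1$ states and two actions with the following properties. The MDP $M$ has deterministic rewards and transitions, and optimal bias span $(1-\eta)s$. The MDP $M'$ has optimal bias span at most $H$. Every learner with sublinear expected regret on both satisfies, on $M$ and for all $T\ge H+s+1$,*
$$\limsup_{t\to\infty}\mathrm{SReg}(t,t+T)\ge(1-\eta)(H+s+1)\quad\text{almost surely.}$$
*For deterministic episodic learners, $\mathrm{LocReg}(T)$ and $\mathrm{RegExp}(T)$ obey the same lower bound.*

The MDP $M$ is the corridor of the introduction, and $M'$ is a variant in which the distant action is good. The proof is a standard change of measure, given in Appendix B.1.

**Remark 1.** Small regret and small span alone do not make late windows cheap. Let the state be the time $x\in\mathbb N$ and let the actions be $0$ and $1$. On $E:=\bigcup_k[2^k,2^k+k)$ the reward is $\mathbf 1\{a=b_x\}$ for hidden bits $b_x$. Elsewhere it is $1$. Then $s^*=0$ and every learner has regret $O(\log^2T)$. If the bits are independent and uniform, so are the rewards received on $E$. By the Borel–Cantelli lemma and Fubini's theorem, every learner therefore faces some $b$ for which $\limsup_t\mathrm{SReg}(t,t+T)=T$ almost surely, for all $T$. Some complexity condition such as (C2) is thus needed.

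## 4. UCRL-BT: UCRL with a Bias Test

### 4.1. Trials, Rests and the Bias Test

The algorithm alternates optimistic episodes, called *trials*, with episodes called *rests*. Fix positive integers $m_j$ such that
$$m_j\to\infty\qquad\text{and}\qquad m_j^4\,\Gamma_j=o(2^j). \tag{4}$$
Such a sequence exists because $\Gamma_j=o(2^j)$.

**Trials.** A trial follows the optimistic plan and stops as soon as it has met a small amount of uncertainty. While the region contains $\theta^*$, only the last step of a trial, called its *closing step*, can be badly predicted. The stopping rule is in the spirit of the lazy updates of Auer et al. (2009) and He et al. (2024).

**Archives.** The main difficulty is to choose what to play during a rest. The regions used for trials are recomputed at ever higher confidence, so they may readmit wrong models infinitely often. Rests use regions that eventually stop changing.

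For each $j$ we keep a list $L_j$, the $j$-th *archive*, which is initially empty. At every time $t$ and for every $j\le j(t)$, observation $t$ is appended to $L_j$ if and only if
$$w\big(\mathcal C_j(L_j),u_t\big)>\omega_j:=\sqrt{\Gamma_j2^{-j}}. \tag{5}$$
An archive never reaches $2^j$ entries. Otherwise its squared widths would sum to more than $\Gamma_j$, contradicting (C2) with blocks of size one.

Recording only uncertain observations comes from KWIK learning (Li et al., 2008). Doing so at several accuracies goes back to Auer (2002), and was used for uniform-PAC bounds by He et al. (2021) and Wu et al. (2023).

**The resting plan.** An archive may exclude $\theta^*$ forever, so we treat archives as soft constraints. With the archives as they stand before step $t$, define
$$p_t(\theta):=\max\big\{2^j: j\le j(t),\ \theta\notin\mathcal C_j(L_j)\big\},\qquad \hat g_t:=\frac1t\sum_{v<t}R_v-t^{-1/3},$$
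where $\max\emptyset=0$. A rest starting at time $t$ uses a plan that solves, within $1/t$,
$$\text{minimize}\quad s_\theta+p_t(\theta)\quad\text{over all }\theta\in\Theta\text{ with }g_\theta\ge\hat g_t. \tag{6}$$
If no plan is feasible, the previous plan is kept. Penalizing the span follows Bartlett & Tewari (2009). That knowing the optimal value can replace perpetual exploration is familiar from bandits (Bubeck et al., 2013).

**The bias test.** Leaving a plan at a state of high bias forfeits reward that the plan has already paid for. A rest with parameter $m$ therefore ends only when
$$h_\theta(X_t)\le\min_{t-m\le v\le t}h_\theta(X_v)+\frac{s_\theta}{m}. \tag{BT}$$
This makes the final steps of a rest almost free, which is needed for the sharp constant.

**Algorithm 1 (UCRL-BT).** Update the archives by (5) after every step, and repeat the following.

1. *Trial.* Let $\tau$ be the current time. Set $j:=j(\tau)$, $m:=m_j$, $\mathcal C:=\mathcal C_j(O_\tau)$ and $\theta:=\mathrm{Opt}_j(O_\tau)$. Play $\pi_\theta$ and write $w_t:=w(\mathcal C,u_t)$. The closing step is the first $t$ such that $\sum_{v=\tau}^tw_v^2>m^{-2}$ or $t=2^j-1$. This step is played.
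2. *Rest.* Let $\tau'$ be the current time and choose $\theta$ by (6). Play $\pi_\theta$ until the first $t\ge\tau'+m$ at which (BT) holds. Step $t$ is the first step of the next trial.

Whether $t$ is a closing step is determined by $\mathcal F_t$.

### 4.2. Number of Episodes

**Theorem 2.** *On every trajectory, epoch $j$ contains at most $m_j^2\Gamma_j+1$ trials. Each is followed by a rest of length between $m_j$ and $m_j^2$.*

*Sketch of the proof.* Every trial but the last uses more than $m_j^{-2}$ of the budget $\Gamma_j$ in (C2). A rest longer than $m_j^2$ would contain $m_j$ successive increases of the bias, each larger than $s_\theta/m_j$. See Appendix A.2.

### 4.3. Regret Guarantees of UCRL-BT

Define
$$B(T):=\sum_{j\le j(T)}\Big(\sqrt{2^j\Gamma_j}+5m_j^4\Gamma_j\Big).$$
By (4), $B(T)=o(T)$.

**Theorem 3.** *Under Assumptions 1 and 2, $\mathbb E[\mathrm{Reg}(T)]\le(1+H)(B(T)+1)$. Moreover, for each $T$, with probability at least $1-\delta$,*
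$$\mathrm{Reg}(T)\le(1+H)B(T)+H\sqrt{T\log(2/\delta)}.$$

The square roots in $B(T)$ are the usual cost of optimism. The other terms pay for rests and changes of plan. They are polylogarithmic in $T$ when $\Gamma_j$ is polynomial in $j$ and $m_j=j$. The proof is in Appendix A.3.

### 4.4. Regret of Exploration of UCRL-BT

**Theorem 4 (Main result).** *Under Assumptions 1 and 2, there is a random variable $\zeta\ge0$, with $\mathbb E[\zeta]\le\delta$ and $\mathbb P(\zeta>0)\le\delta/3$, such that almost surely, for all $T\ge1$,*
$$\mathrm{LocReg}(T)\le H+s^*+1+\zeta. \tag{7}$$
*Consequently,*
$$\sup_{T\ge1}\mathrm{RegExp}(T)\le H+\mathrm{sp}(h^*)+1+\delta. \tag{8}$$
*If all plans have span at most $H$, then also $\mathrm{LocReg}(T)\le2H+1$ almost surely. If $M$ has deterministic transitions, these almost sure bounds hold for $\limsup_t\mathrm{SReg}(t,t+T)$ as well.*

*Sketch of the proof.* The true plan is eventually feasible in (6), and its penalty is bounded. Late resting plans therefore have span at most $s^*+\zeta+o(1)$ and respect all archives beyond a fixed index. Each archive changes finitely often, so prediction errors during rests tend to zero. A late window contains at most the end of a rest, one trial and the beginning of a rest. These cost $o(1)$, $H+1+o(1)$ and $s^*+\zeta+o(1)$ respectively. See Appendices B.2 and B.3.

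The complexity of the class is absent from (8). It governs how many exceptions occur before the bound applies.

**Theorem 5.** *Suppose in addition that $\Gamma_j\le Gj^c$, and take $m_j=\lceil2^{j/10}\rceil$. There is a sequence $(\xi_v)$ of conditionally centered noise terms, identically zero if $M$ has deterministic transitions, for which the following holds with probability at least $1-\delta$. For all $T\ge1$ and $\varepsilon\in(0,1)$, there is a set of at most $N$ episodes such that every window disjoint from them satisfies*
$$\mathrm{SReg}(t,t+T)\le H+s^*+1+\varepsilon+\sum_{v=t}^{t+T-1}\xi_v.$$
*For fixed $c$, the number $N$ is polynomial in $G,H,s^*,T,1/\varepsilon$ and $\log(1/\delta)$.*

## 5. Applications

### 5.1. General Model Classes

Let $F:=\{f_\theta:\theta\in\Theta\}$, and let $\mathcal N(\gamma)$ be the least size of a $\gamma$-net of $F$ in the supremum norm.

The *eluder dimension* $\dim(\epsilon)$ of Russo & Van Roy (2013) is the greatest length of a sequence of queries $(u_i)$ with the following property. For some $\epsilon'\ge\epsilon$, each $i$ has a witness $\varphi_i\in F-F$ such that $\sum_{k<i}\varphi_i(u_k)^2\le\epsilon'^2$ and $|\varphi_i(u_i)|>\epsilon'$.

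**Corollary 1.** *Let all plans have span at most $H$, and let their models be totally bounded for the distance*
$$\sup_z\big(|r(z)-r'(z)|+\|P(z)-P'(z)\|_{\mathrm{TV}}\big).$$
*Then UCRL-BT, with the regions of Appendix C.1, has sublinear expected regret and satisfies all conclusions of Theorem 4.*

*If $\dim(\epsilon)\le d_1\,\mathrm{polylog}(2/\epsilon)$ and $\log\mathcal N(\gamma)\le d_2\,\mathrm{polylog}(2/\gamma)$ with $d_1,d_2\ge1$, its regret is $\tilde O((1+H)\sqrt{d_1d_2T})$ for $m_j=j$.*

By the Arzelà–Ascoli theorem, the first statement covers span-bounded MDPs on compact Euclidean spaces whose rewards and transition densities lie in a fixed Hölder ball. For linear mixtures of $d$ known MDPs with bounded coefficients, $d_1$ and $d_2$ are $\tilde O(d)$ (Russo & Van Roy, 2013). The regret is then $\tilde O((1+H)d\sqrt T)$, while (8) does not depend on $d$.

### 5.2. Finite MDPs

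**Corollary 2.** *On every communicating MDP with $S$ states and $A$ actions, UCRL-BT with the regions of Appendix C.2 and $m_j=j$ has regret $\tilde O((1+D)S\sqrt{AT})$ and satisfies*
$$\sup_T\mathrm{RegExp}(T)\le D+\mathrm{sp}(h^*)+1+\delta\le2D+1+\delta.$$
*It uses no knowledge of $D$, $h^*$ or the support of the kernel. If the transitions are deterministic, the bound is less than $2S$.*

Appendix C.2 also verifies Assumption 2 for the class of finite MDPs with span at most a given $H$. This class contains both MDPs of Theorem 1. Letting $\eta,\delta\to0$ shows that (8) is optimal among deterministic learners, for all integers $H\ge s\ge1$.

### 5.3. Scope of the Results

The upper bounds concern UCRL-BT and say nothing new about UCRL2-PT. The optimization steps are treated as oracles, and we make no claim of computational efficiency. The regret rates are those of Hoeffding-type optimism; we claim neither minimax optimality nor model-dependent logarithmic regret. For randomized learners, Theorem 1 proves optimality of the pathwise bound only.

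## A. Bound on the Regret of UCRL-BT

### A.1. General Concepts

We use the Azuma–Hoeffding inequality in the following form. If each of $n$ martingale differences lies in a predictable interval of length $c$, their sum exceeds $x>0$ with probability at most $\exp(-2x^2/(nc^2))$.

**One-step decomposition.** Write $h_t:=h_{\theta_t}$ and $s_t:=s_{\theta_t}$. Define
$$\rho_t:=g^*-g_{\theta_t}+(1+s_t)\big(f_{\theta_t}(u_t)-f_{\theta^*}(u_t)\big),$$
$$\xi_t:=\big(P(Z_t)h_t-h_t(X_{t+1})\big)\,\mathbf 1\{t\text{ is not a closing step}\}.$$
Given $\mathcal F_t$, the variable $\xi_t$ is centered and lies in an interval of length $s_t$. By (2),
$$g_{\theta_t}+h_t(X_t)\le(1+s_t)f_{\theta_t}(u_t),$$
while $(1+s_t)f_{\theta^*}(u_t)=r(Z_t)+P(Z_t)h_t$. Hence every non-closing step satisfies
$$g^*-r(Z_t)\le\rho_t+h_t(X_{t+1})-h_t(X_t)+\xi_t. \tag{A.1}$$
At closing steps we use $g^*-r(Z_t)\le1$.

**Valid epochs.** Epoch $j$ is *valid* if $\theta^*\in\mathcal C_j(O_t)$ for all $t$ in the epoch. Let
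$$U:=\sum_j2^{j-1}\mathbf 1\{\text{epoch }j\text{ is not valid}\}.$$
By (C1), $\mathbb E[U]\le\delta/2$ and $\mathbb P(U>0)\le\delta/3$. In particular, almost surely all late epochs are valid. During a trial of a valid epoch $j$, both $\theta_t$ and $\theta^*$ lie in the trial's region, so (C3) gives
$$s_t\le H,\qquad\rho_t\le(1+H)(2^{-j}+w_t). \tag{A.2}$$
At non-closing steps of a trial, $w_t\le1/m_j$.

### A.2. Proof of Theorem 2

Each trial lies within one epoch. Split $O_{2^j}$ into blocks: each trial of epoch $j$ is a block, and every other observation is a block of size one. In each trial, the squared widths before the closing step sum to at most $m_j^{-2}\le1$. By (C2),
$$\sum_{t\text{ in a trial of epoch }j}w_t^2\le\Gamma_j. \tag{A.3}$$
Every trial of the epoch, except possibly the last, contributes more than $m_j^{-2}$. This bounds the number of trials.

Now take a rest starting at $\tau$ with parameter $m$. Its length is at least $m$ by construction. Suppose (BT) fails at all times in $[\tau+m,\tau+m^2]$, and set $v_0:=\tau+m^2$. Failure at $v_i$ provides $v_{i+1}\in[v_i-m,v_i)$ with
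$$h_\theta(X_{v_{i+1}})<h_\theta(X_{v_i})-s_\theta/m.$$
For $i\le m-1$ we have $v_i\ge\tau+m^2-im\ge\tau+m$, so the construction reaches $v_m$. Then $h_\theta(X_{v_m})<h_\theta(X_{v_0})-s_\theta\le0$, which is impossible. ∎

### A.3. Proof of Theorem 3

Let $\xi_t^\circ:=\xi_t\,\mathbf 1\{t\text{ is in a trial and }s_t\le H\}$. These are martingale differences with range at most $H$. We bound the sum of $g^*-r(Z_t)-\xi_t^\circ$ over $t\le T$.

Let $K_j\le2m_j^2\Gamma_j$ be the number of trials in epoch $j$. The rests that follow them contribute at most $K_jm_j^2$. All trials of invalid epochs together contribute at most $(1+H)U$.

In a valid epoch, the bias terms of (A.1) telescope to at most $H$ per trial, and each closing step costs at most $1$. By (A.2), (A.3) and the Cauchy–Schwarz inequality, the trials of a valid epoch $j$ contribute at most
$$(1+H)\Big(K_j+\tfrac12+\sqrt{2^j\Gamma_j}\Big).$$
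Since $K_j+K_jm_j^2+\frac12\le5m_j^4\Gamma_j$, we obtain, on every trajectory and for every $T$,
$$\mathrm{Reg}(T)\le(1+H)\big(B(T)+U\big)+\sum_{t\le T}\xi_t^\circ. \tag{A.4}$$
Taking expectations gives the first claim. The second follows from $\mathbb P(U>0)\le\delta/3$ and the Azuma–Hoeffding inequality. ∎

This proof uses only the lengths of the rests. We may therefore use it below to analyze their plans.

## B. The Regret of Exploration

### B.1. Proof of Theorem 1

**The MDP $M$.** The states are $x_0,\dots,x_H,y_1,\dots,y_s$, and the run starts at $x_0$. Write $y_0:=x_0$ and $y_{s+1}:=x_H$. The actions are *go* and *home*.

- At any $x_i$, *home* leads to $x_0$.
- At $x_i$ with $i<H$, *go* leads to $x_{i+1}$. At $x_H$, it leads to $y_s$.
- At $y_i$ with $1\le i\le s$, both actions lead to $y_{i-1}$.

The pair $(x_0,\textit{home})$ has reward $1-\eta$, and all other rewards are $0$. Up to a shift of $h^*$, (1) is solved by $g^*=1-\eta$, $h^*(y_i)=-ig^*$ for $0\le i\le s$, and $h^*(x_i)=-g^*$ for $i\ge1$. The span is $(1-\eta)s$.

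**The MDP $M'$.** Call $(x_H,\textit{go})$ and the pairs at $y_1,\dots,y_s$ *informative*. Fix $0<\kappa<\eta/(1+H)$. In $M'$, an informative pair behaves as in $M$ with probability $\kappa$. Otherwise it yields reward $1$ and leads to $x_H$. All other pairs are unchanged. Both MDPs are communicating.

Let $g'\in(0,1-\kappa)$ solve
$$(1-\kappa-g')(1+\kappa+\dots+\kappa^s)=\kappa^{s+1}Hg'.$$
Then $g'\ge1-\kappa(1+H)>1-\eta$. Put $h'(x_i):=(i-H)g'$ and
$$h'(y_i):=1-\kappa-g'+\kappa h'(y_{i-1})\qquad(1\le i\le s).$$
By the choice of $g'$, this recursion also holds at $i=s+1$, where $h'(y_{s+1})=0$. Successive differences of $h'(y_i)$ have the same sign, so these values increase from $-Hg'$ to $0$. Thus $\mathrm{sp}(h')\le H$.

The pairs $(x_i,\textit{home})$ satisfy (1) in $M'$ with slack at least $g'-1+\eta>0$. All other pairs satisfy it with equality. The expected regret equals the expected sum of slacks up to an additive $H$. Hence, in $M'$, the expected number of plays of the pairs $(x_i,\textit{home})$ up to time $t$ must be $o(t)$.

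**Change of measure.** Suppose that in $M$, with probability $q>0$, the whole run contains at most $k$ informative steps. A finite history with at most $k$ such steps is at least $\kappa^k$ times as likely in $M'$ as in $M$. So for every $t$, with probability at least $\kappa^kq$ in $M'$, the first $t$ steps contain at most $k$ informative ones.

Any $H+1$ consecutive non-informative steps include a pair $(x_i,\textit{home})$. The expected number of such plays in $M'$ is thus at least $\kappa^kq(\lfloor t/(H+1)\rfloor-k)$, a contradiction.

Therefore, in $M$, the pair $(x_H,\textit{go})$ is almost surely played infinitely often. Each play belongs to a full trip of $H+s+1$ steps with zero reward. Every step in $M$ has nonnegative regret, so the pathwise bound follows.

**Deterministic learners.** The run in $M$ is then deterministic, which gives the bound on $\mathrm{LocReg}$. A policy is gain-optimal in $M$ exactly when it plays *home* at $x_0$. That pair is played infinitely often because the regret is sublinear. For each late full trip, let $t-1$ be the last earlier time at which it was played. Then $t$ is an exploration time, and at least $H+s+1$ consecutive rewards from time $t$ on are zero. There are infinitely many such $t$, which gives the bound on $\mathrm{RegExp}$. ∎

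### B.2. Three Lemmas

**Lemma 1 (Target gain).** *Almost surely, $\hat g_t\to g^*$, and $\hat g_t\le g^*$ for all large $t$.*

*Proof.* Let $E_t$ be the sum of the absolute values of the three martingales
$$\sum_{v<t}\big(R_v-r(Z_v)\big),\qquad\sum_{v<t}\big(h^*(X_{v+1})-P(Z_v)h^*\big),\qquad\sum_{v<t}\xi_v^\circ.$$
By the Azuma–Hoeffding inequality and a union bound, for each $\delta'\in(0,1)$, with probability at least $1-\delta'$,
$$E_t\le(1+H+s^*)\sqrt{t\log(12t^2/\delta')}\qquad\text{for all }t. \tag{B.1}$$
As $\delta'$ is arbitrary, $E_t=o(t^{2/3})$ almost surely. Using (A.4) for the lower bound and summing (1) for the upper bound, we get
$$-\frac{1+(1+H)(B(t)+U)+E_t}{t}\le\hat g_t-g^*+t^{-1/3}\le\frac{s^*+E_t}{t}. \tag{B.2}$$
Both claims follow, since $B(t)=o(t)$ and $U<\infty$. ∎

Define $\zeta:=\sup_tp_t(\theta^*)$. The decision (5) is $\mathcal F_t$-measurable and $L_j$ has fewer than $2^j$ entries. By (C1), archive $j$ ever excludes $\theta^*$ with probability at most $\delta4^{-j}$. Hence
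$$\mathbb E[\zeta]\le\sum_{j\ge1}2^j\delta4^{-j}=\delta,\qquad\mathbb P(\zeta>0)\le\delta/3.$$

**Lemma 2 (Resting plans).** *Consider a rest that starts at a time $\tau$ with $\hat g_\tau\le g^*$. Its plan satisfies $s_\theta\le s^*+\zeta+1/\tau$.*

*Suppose further that some $j\le j(\tau)$ satisfies $2^j>s^*+\zeta+1$, and that no observation of this rest is appended to $L_j$. Then at every step $v$ of the rest,*
$$\rho_v\le g^*-\hat g_\tau+(2+s^*+\zeta)\,\omega_j.$$

*Proof.* The plan $\theta^*$ is feasible in (6). Therefore $g_\theta\ge\hat g_\tau$ and
$$s_\theta+p_\tau(\theta)\le s^*+\zeta+1/\tau.$$
This proves the first claim. It also shows that $p_\tau(\theta)<2^j$, and we have $p_\tau(\theta^*)\le\zeta<2^j$. So both plans lie in $\mathcal C_j(L_j)$, a region that does not change during the rest. Since (5) fails at each step of the rest, $|f_\theta(u_v)-f_{\theta^*}(u_v)|\le\omega_j$. Substituting in the definition of $\rho_v$ finishes the proof. ∎

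Given $T\ge1$, $\varepsilon>0$ and $\sigma\ge0$, we define *regular* episodes as follows.

- A trial is regular if its span is at most $H$ and $\rho_v\le\varepsilon$ at all its non-closing steps.
- A rest is regular if its span is at most $\sigma$, its parameter satisfies $m\ge\max\{T,\sigma/\varepsilon\}$, and $\rho_v\le\varepsilon$ at all its steps.

**Lemma 3 (Windows).** *If every episode that meets $[t,t+T)$ is regular, then*
$$\mathrm{SReg}(t,t+T)\le H+\sigma+1+(T+1)\varepsilon+\sum_{v=t}^{t+T-1}\xi_v.$$

*Proof.* A regular rest has at least $T$ steps, so the window meets at most one trial. Sum (A.1) over the non-closing steps. The terms $\rho_v$ contribute at most $T\varepsilon$. There is at most one closing step, and it costs at most $1$. It remains to bound the bias terms, which telescope within each episode.

If the window meets no trial, it lies within one rest and they sum to at most $\sigma$. Otherwise the window has three parts, of which the first and last may be empty.

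1. The first part is $[t,\tau)$, where $\tau$ is the time at which a rest passes (BT). Since $\tau-t\le T\le m$, it contributes $h_\theta(X_\tau)-h_\theta(X_t)\le\sigma/m\le\varepsilon$.
2. The second part lies in the trial. Its non-closing steps are consecutive and contribute at most $H$.
3. The third part lies in the next rest and contributes at most $\sigma$. ∎

### B.3. Proof of Theorem 4

**Step 1: late episodes are regular.** Work on the almost sure event where $U$ and $\zeta$ are finite and the conclusions of Lemma 1 hold. Fix $T$ and $\varepsilon$, and put $\sigma:=s^*+\zeta+\varepsilon$.

By (A.2) and $m_j\to\infty$, all late trials are regular. Since $\omega_j\to0$, there is an index $j_0$, depending on the trajectory, with
$$2^{j_0}>s^*+\zeta+1,\qquad(2+s^*+\zeta)\,\omega_{j_0}\le\varepsilon/2. \tag{B.3}$$
Fewer than $2^{j_0}$ rests append an observation to $L_{j_0}$. By Lemmas 1 and 2, all other late rests are regular.

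**Step 2: the pathwise bound.** Every episode is finite, so all late windows meet only regular episodes. Applying Lemma 3 and letting $\varepsilon\to0$ gives, for all $T$,
$$\limsup_{t\to\infty}\Big(\mathrm{SReg}(t,t+T)-\sum_{v=t}^{t+T-1}\xi_v\Big)\le H+s^*+1+\zeta. \tag{B.4}$$
If all plans have span at most $H$, Step 1 also works with $\sigma=H$, and the right side can be replaced by $2H+1$. If $M$ has deterministic transitions, then $\xi_v=0$, which proves the last claim of the theorem.

**Step 3: conditional expectations.** For an integer $c\ge1$, let
$$W_t:=\mathrm{SReg}(t,t+T)-\sum_{v=t}^{t+T-1}\xi_v\mathbf 1\{s_v\le c\}.$$
Then $|W_t|\le T(1+c)$ and $\mathbb E[W_t\mid\mathcal F_t]=\mathbb E[\mathrm{SReg}(t,t+T)\mid\mathcal F_t]$. For each fixed $k$, Lévy's upward theorem gives
$$\mathrm{LocReg}(T)\le\lim_{t\to\infty}\mathbb E\Big[\sup_{v\ge k}W_v\;\Big|\;\mathcal F_t\Big]=\sup_{v\ge k}W_v\quad\text{almost surely.}$$
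Hence $\mathrm{LocReg}(T)\le\limsup_tW_t$.

On the event $\{H+s^*+\zeta+1\le c\}$, Step 1 shows that $s_v\le c$ for all large $v$. On this event, $\limsup_tW_t$ equals the left side of (B.4). These events exhaust the probability space as $c\to\infty$, up to a null set. This proves (7) and the bound $2H+1$. Finally, (8) follows from (3) and $\mathbb E[\zeta]\le\delta$. ∎

### B.4. Proof of Theorem 5

With probability at least $1-\delta$, we have $U=0$, $\zeta=0$, and (B.1) with $\delta'=\delta/3$. Work on this event. Fix $T,\varepsilon$ and set $\sigma:=s^*+\varepsilon$. Below, "polynomial" refers to the parameters in the statement.

For a constant $C$ depending only on $c$, we have $B(t)\le CGt^{2/3}$ and $\omega_j\le C\sqrt G\,2^{-j/3}$. Also $m_{j(t)}\ge t^{1/10}$. So the least $j_0$ satisfying (B.3) has $2^{j_0}$ polynomial. By (B.1) and (B.2), there is a polynomial $t_0\ge\max\{2^{j_0},1/\varepsilon\}$ such that for all $t\ge t_0$,
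$$g^*-\frac\varepsilon2\le\hat g_t\le g^*,\qquad m_{j(t)}\ge\max\Big\{T,\frac\sigma\varepsilon\Big\},\qquad(1+H)\Big(2^{-j(t)}+\frac1{m_{j(t)}}\Big)\le\varepsilon.$$
By (A.2) and Lemma 2, every episode starting after $t_0$ is regular, except possibly the rests that append to $L_{j_0}$. At most $t_0+2^{j_0}$ episodes are therefore irregular.

On windows that avoid them, Lemma 3 gives the claim with $(T+2)\varepsilon$ in place of $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/(T+2)$ finishes the proof. ∎

## C. Auxiliary Results: Construction of the Confidence Regions

### C.1. Totally Bounded Classes

The next lemma adapts the least-squares and eluder arguments of Russo & Van Roy (2013) to the block form of (C2).

**Lemma 4.** *Fix $j$ and $\epsilon,\gamma\in(0,1)$, and let $\beta:=2\log(\mathcal N(\gamma)4^j/\delta)+4\gamma2^j$. There are regions satisfying (C1) and (C2) with*
$$\Gamma_j=1+2^j\epsilon^2+(8\beta+4)\dim(\epsilon)\log(1/\epsilon). \tag{C.1}$$

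*Proof.* An observation with query $u_i=(z_i,\vartheta_i)$, reward $R_i$ and next state $X_i'$ provides the target
$$Y_i:=\frac{R_i+h_{\vartheta_i}(X_i')}{1+s_{\vartheta_i}}\in[0,1].$$
Its conditional mean is $f^*(u_i)$, where $f^*:=f_{\theta^*}$. Let $\hat f$ minimize $Q(f):=\sum_i(f(u_i)-Y_i)^2$ over a fixed minimal $\gamma$-net. Define
$$\mathcal C_j(O):=\Big\{\theta:\sum_i\big(f_\theta(u_i)-\hat f(u_i)\big)^2\le\beta\Big\}.$$

*(C1).* For $f$ in the net, put $\varphi:=f-f^*$ and $e_i:=Y_i-f^*(u_i)$. By Hoeffding's lemma,
$$\exp\sum_i\Big(2\varphi(u_i)e_i-\tfrac12\varphi(u_i)^2\Big)$$
is a nonnegative supermartingale as observations are recorded. Apply Ville's maximal inequality and a union bound. With probability at least $1-\delta4^{-j}$, for all prefixes and all $f$ in the net,
$$Q(f)-Q(f^*)=\sum_i\varphi(u_i)^2-2\sum_i\varphi(u_i)e_i\ge\frac12\sum_i\varphi(u_i)^2-\log\frac{\mathcal N(\gamma)4^j}{\delta}.$$
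Some net point is within $\gamma$ of $f^*$, so $Q(\hat f)\le Q(f^*)+2\gamma2^j$. Taking $f=\hat f$ gives $\theta^*\in\mathcal C_j(O)$.

*(C2).* Fix $y\in[\epsilon,1]$. If $w_i>y$, there is a difference $\varphi_i$ of two predictors in the region of its block with $|\varphi_i(u_i)|>y$. Its squares sum to at most $4\beta$ on earlier blocks, and to at most $1$ on earlier entries of its own block.

Process these indices in order. Place $i$ in the first of a sequence of initially empty buckets on which $\varphi_i^2$ sums to at most $y^2$. At most $1+(4\beta+1)/y^2$ buckets are used. Each has at most $\dim(\epsilon)$ elements, by the definition of the eluder dimension. Therefore
$$\#\{i:w_i>y\}\le(4\beta+2)\dim(\epsilon)/y^2.$$
Now use $\sum_iw_i^2=\int_0^12y\,\#\{i:w_i>y\}\,dy$, bounding the count by $2^j$ for $y<\epsilon$. This gives (C.1). ∎

**Proof of Corollary 1.** The distance between two models dominates $\|f_\theta-f_{\theta'}\|_\infty$, so $\mathcal N(\gamma)<\infty$ for all $\gamma$.

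We claim that $\dim(\epsilon)\le2\mathcal N(\epsilon/16)^2$. Label each witness $\varphi_i=f-f'$ by the pair of net points nearest to $f$ and $f'$. Witnesses with the same label differ by at most $\epsilon/4\le\epsilon'/4$. If three indices $k<l<i$ shared a label, then
$$\varphi_i(u_k)^2+\varphi_i(u_l)^2>2(3\epsilon'/4)^2>\epsilon'^2,$$
a contradiction. This proves the claim.

For fixed $\epsilon,\gamma$, the right side of (C.1) divided by $2^j$ tends to
$$\epsilon^2+32\gamma\dim(\epsilon)\log(1/\epsilon).$$
This limit is arbitrarily small if we choose first $\epsilon$ and then $\gamma$. Choosing for each $j$ a pair that minimizes (C.1) within a factor $2$ therefore gives $\Gamma_j=o(2^j)$. Condition (C3) holds by near-maximization of the gain, so Theorems 3 and 4 apply.

Under the additional hypotheses, the choice $\epsilon=2^{-j/2}$, $\gamma=2^{-j}$ gives $\Gamma_j=\tilde O(d_1d_2)$. Then $B(T)=\tilde O(\sqrt{d_1d_2T}+d_1d_2)$. The second term can be dropped because the regret never exceeds $T$. ∎

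### C.2. Finite MDPs: Proof of Corollary 2

Let $\Theta$ be the set of all plans on the given finite spaces. We use regions of the UCRL2 type (Auer et al., 2009). Let $N(z),\hat r(z),\hat P(z)$ be the count and empirical estimates of $z$ in $O$, and put
$$\ell_j:=2\log\big(2^{S+1}SA\,8^j/\delta\big).$$
The region $\mathcal C_j(O)$ consists of the plans such that, whenever $N(z)\ge1$,
$$\max\big\{|r_\theta(z)-\hat r(z)|,\ \|P_\theta(z)-\hat P(z)\|_1\big\}\le\sqrt{\ell_j/N(z)}. \tag{C.2}$$

**(C1).** Recording is decided before the outcome is seen, so the recorded outcomes of each pair form an initial segment of an i.i.d. sequence. For $n$ samples, the inequalities of Hoeffding and of Weissman et al. (2003) state that
$$\mathbb P(|\hat r-r|\ge x)\le2e^{-2nx^2},\qquad\mathbb P(\|\hat P-P\|_1\ge x)\le2^Se^{-nx^2/2}.$$
A union bound over $z$ and $n\le2^j$ gives (C1).

**(C2).** Put $N^+:=\max\{1,N\}$. By (C.2), the squared width at any query on $z$ is at most $4\ell_j/N^+(z)$.

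At most $SAj$ blocks at least double some $N^+(z)$, and each block contributes at most $2$ to $\sum_iw_i^2$. Now suppose the $k$-th occurrence of $z$ in the list lies in any other block. Then $k<2N^+(z)$, with the count taken at the start of that block, so its squared width is at most $8\ell_j/k$. Summing,
$$\sum_iw_i^2\le2SAj+8SA\ell_j(1+j)\le18SAj\ell_j=:\Gamma_j.$$

**(C3).** Let $\lambda:=1-2^{-j}$, and let $V$ be the unique solution of
$$V(x)=\max_a\max_{\tilde r,\tilde P}\{\tilde r+\lambda\tilde PV\}.$$
The inner maximum is over rewards in $[0,1]$ and distributions allowed by (C.2) at $(x,a)$. We have $0\le(1-\lambda)V\le1$. Take the maximizing model and policy, and set
$$h:=\lambda(V-\min V),\qquad g:=(1-\lambda)\min V.$$
At a maximizing pair, $\tilde r+\tilde Ph=h(x)+(1-\lambda)V(x)\ge h(x)+g$. This defines a plan in the region, which we take as $\mathrm{Opt}_j(O)$.

Suppose $\theta^*$ is in the region. Then for all $(x,a)$,
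$$V(x)\ge r(x,a)+\lambda P(x,a)V\ge P(x,a)V-1.$$
Optional stopping along a fastest policy from $x$ to $y$ gives $V(x)\ge V(y)-D$. Hence $\mathrm{sp}(h)\le\mathrm{sp}(V)\le D$. Averaging the first inequality under a stationary law of $\pi^*$ gives $(1-\lambda)\max V\ge g^*$, so $g\ge g^*-2^{-j}D$. Thus (C3) holds with $H=D$.

The same stopping argument applied to (1) gives $s^*\le D$. Since $\Gamma_j=\tilde O(S^2A)$, Theorems 3 and 4 yield the corollary. With deterministic transitions, $D\le S-1$.

Finally, suppose $\Theta$ is restricted to plans of span at most a given $H\ge s^*$. The proofs of (C1) and (C2) are unchanged, and (C3) holds with this $H$ by near-maximization of the gain. ∎
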